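# When Do More Negative Samples Hurt in Contrastive Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awasthi, Dikkala and Kamath (ICML 2022) proved that, for non-overlapping and equally likely latent classes, the downstream loss of the optimal contrastive representation does not depend on the number $k$ of negative samples. They conjectured that it is non-increasing in $k$ for every class distribution. We extend their theorem and disprove their conjecture. For the logistic loss, at every temperature and for every number of classes $C\ge3$, there is a neighborhood of the uniform distribution, independent of $k$, in which each extra negative strictly helps every non-uniform distribution. The gain is of order $k^{-2}$ times the squared imbalance. Farther from uniform, monotonicity can fail at any prescribed $k$, again for every temperature and every $C\ge3$. For the hinge loss with inverse temperature $\beta$, the conjecture holds exactly when $\beta\ge1-1/C$. When $\beta\le1/2$, an arbitrarily small imbalance lets extra negatives reduce the best attainable accuracy from $1$ to about $2/C$.

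## 1 Introduction

Contrastive learning builds a representation from unlabeled data by training it to distinguish a similar pair of inputs from $k$ random "negative" inputs. The choice of $k$ is a basic design decision, and theory has given conflicting advice about it.

Saunshi et al. (2019) and Ash et al. (2022) proved bounds on the downstream loss that deteriorate for large $k$, because negatives often fall in the class of the similar pair. Awasthi et al. (2022) instead examined the minimizer $f_k$ of the population noise contrastive estimation (NCE) loss. For non-overlapping, equally likely classes, they showed that a regular simplex is optimal for every $k$, so that its downstream loss $\mathcal L_{\rm sup}(f_k)$ is constant. On the basis of simulations, they proposed the following.

**Conjecture 1.1** (Awasthi et al., 2022). *For $C\ge3$ non-overlapping classes and every class distribution $\rho$, the loss $\mathcal L_{\rm sup}(f_k)$ is non-increasing in $k$.*

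Their proof relies on exact symmetry. Without it, the minimizer moves with $k$ and has no known closed form. This leads to our question:

> *When the classes are not equally likely, does an extra negative make the NCE optimal representation better or worse?*

**Our Contributions.**

- In Section 3.1 we extend the theorem of Awasthi et al., for the logistic loss, from the uniform distribution $\rho^*$ to a neighborhood of it. There, $\mathcal L_{\rm sup}(f_k)-\mathcal L_{\rm sup}(f_{k+1})=\Theta(\|\rho-\rho^*\|^2/k^2)$ for all $k\ge1$ simultaneously.
- In Section 3.2 we disprove Conjecture 1.1 for the logistic loss, for every $C\ge 3$, every temperature and every step $k\to k+1$. The proof uses an exact criterion for minority collapse. We also show that extra negatives can merge classes that one negative keeps apart.
- In Section 3.3 we determine exactly the temperatures at which the conjecture holds for the hinge loss. At all other temperatures it fails by a constant, arbitrarily close to $\rho^*$.

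All results concern exact population minimizers. The failures are therefore not caused by optimization, sampling or architecture.

## 2 The Latent Class Model

There are $C\ge3$ classes with probabilities $\rho_i>0$ and input distributions $\mathcal D_i$ with disjoint supports. We put $m=C-1$. A representation is a map $f:\mathcal X\to\mathbb S^{d-1}$, where $d\ge m$. For $\beta>0$, the logistic and hinge losses are
$$\ell(v)=\log\Big(1+\sum_s e^{-\beta v_s}\Big),\qquad \ell(v)=\max\{0,\,1-\beta\min_s v_s\}.$$

**NCE objective.** Draw $c,c_1,\dots,c_k\sim\rho$, and then $x,x^+\sim\mathcal D_c$ and $x_s^-\sim\mathcal D_{c_s}$, all independently. We write $f_k$ for a minimizer of
$$\mathcal L^{(k)}_{\rm NCE}(f)=\mathbb E\,\ell\big(\langle f(x)^\top(f(x^+)-f(x_s^-))\rangle_{s=1}^k\big).$$

**Downstream task.** With the same $\ell$,
$$\mathcal L_{\rm sup}(f)=\min_{\|w_1\|,\dots,\|w_C\|\le1}\ \mathbb E_{i\sim\rho,\,x\sim\mathcal D_i}\,\ell\big(\langle f(x)^\top(w_i-w_j)\rangle_{j\ne i}\big).$$

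**Gram matrices.** Suppose $f$ equals $u_i$ almost surely on class $i$. Then both losses depend only on the correlation matrix $Z_{ij}=u_i^\top u_j$. If the $u_i$ are distinct, the classifier $w_i=u_i$ makes no errors. Two matrices recur:

- the *simplex* $Z^*$, whose off-diagonal entries are $-1/m$;
- the *collapsed* matrix $Z^\circ$, given by $u_2=\dots=u_C=-u_1$.

We use one known result.

**Fact 2.1** (Awasthi et al., 2022; Nguyen et al., 2026, Lemmas 1–4). *For the logistic loss, $f_k$ is almost surely constant on each class. The NCE loss of such a representation is strictly convex in $Z$, and the Gram matrix $Z^{(k)}$ of $f_k$ is its unique minimizer over all $C\times C$ correlation matrices.*

### 2.1 Related Work

Nozawa and Sato (2021), Bao et al. (2022) and Wang et al. (2026) relate supervised and contrastive losses through bounds that apply to all representations. Such bounds do not determine the sign of $\mathcal L_{\rm sup}(f_k)-\mathcal L_{\rm sup}(f_{k+1})$. Jiang et al. (2023) extend simplex optimality for balanced classes to other losses and sampling schemes. Behnia and Thrampoulidis (2024) and Vock et al. (2026) study the geometry of the supervised contrastive loss under imbalance.

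Besides Awasthi et al., the closest work is that of Nguyen et al. (2026). They characterize the minimizer under imbalance by a convex program. They also give a sufficient condition for *minority collapse*, a phenomenon identified by Fang et al. (2021), when there is one majority class and the other classes are equally likely. Section 4 compares their results with ours.

## 3 Structural and Downstream Results

For $p,q\in(0,1)$ and $\gamma\ge0$, let $M\sim{\rm Bin}(k-1,1-p)$ and $D=q+k-(1-q)M$. Define
$$h_k(x,p)=\mathbb E\frac1{x+k-(1-q)M},\qquad \eta_k=1+p\,\partial_p\log h_k(q,p),\qquad \theta_k=1-\frac{q\,\mathbb E[(1+\gamma M)D^{-2}]}{\mathbb E[D^{-1}]}.\tag{1}$$

### 3.1 Nearly uniform latent classes

**Theorem 3.1.** *Consider the logistic loss. For all $C\ge3$ and $\beta>0$ there are $\varepsilon,c_-,c_+>0$ such that, whenever $\|\rho-\rho^*\|\le\varepsilon$,*
$$c_-\frac{\|\rho-\rho^*\|^2}{k^2}\ \le\ \mathcal L_{\rm sup}(f_k)-\mathcal L_{\rm sup}(f_{k+1})\ \le\ c_+\frac{\|\rho-\rho^*\|^2}{k^2}\qquad\text{for all }k\ge1 .$$

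The case $\rho=\rho^*$ is the conclusion of Awasthi et al. The theorem rests on two claims that describe how the minimizer moves. Write $\rho_i=(1+a_i)/C$, so that $\sum_ia_i=0$. In (1) take $p=1/C$, $q=e^{-\beta C/m}$ and $\gamma=(m-1)/(2m)$, and set
$$\kappa=\frac{m(m-1)}C,\qquad \tau_k=\frac{1+\eta_k}{2(\kappa+\beta\theta_k)}.$$

**Claim 3.2.** *For $i\ne j$ and small $a$, uniformly in $k$,*
$$Z^{(k)}_{ij}=-\tfrac1m-\tau_k(a_i+a_j)+O(\|a\|^2),$$
$$Z^{(k+1)}_{ij}-Z^{(k)}_{ij}=(\tau_k-\tau_{k+1})(a_i+a_j)+O(\|a\|^2/k^2).$$

**Claim 3.3.** *For all $k\ge1$, we have $\frac1{2(\kappa+\beta)}\le\tau_{k+1}<\tau_k\le\frac1\kappa$ and $\tau_k-\tau_{k+1}=\Theta(k^{-2})$.*

*Proof Sketch.* Claim 3.2 says that imbalance deforms the simplex in a direction independent of $k$, with amplitude $\tau_k$. It follows from the implicit function theorem, applied uniformly in $k$. Claim 3.3 says that each negative reduces the amplitude. We prove it by a single-crossing argument for the Laplace transforms underlying (1). Finally, linearizing the optimal classifier shows that the downstream loss increases with the amplitude throughout the relevant range. Full proofs are in Appendices A and B.

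### 3.2 Latent classes of small probability

We first determine exactly when all classes but one merge. In (1) take $q=e^{-2\beta}$. For $r>0$ put $p_1=1/(1+r)$, $p_2=r/(1+r)$ and
$$R_k(r)=\frac{2r\,h_k(1,p_2)}{q\,[h_k(q,p_1)+h_k(q,p_2)]}.$$

**Theorem 3.4.** *Consider the logistic loss, and let $\rho_1=1/(1+r)$, with the other probabilities arbitrary. Then $Z^{(k)}=Z^\circ$ if and only if $R_k(r)\le1$. For $r<1$, the quantity $R_k(r)$ is strictly increasing in $k$.*

Extra negatives can thus undo a collapse. We show that this can make the downstream loss worse.

**Theorem 3.5.** *Consider the logistic loss. For all $C\ge3$, $\beta>0$ and $k_0\ge1$ there is a class distribution with*
$$\mathcal L_{\rm sup}(f_1)=\dots=\mathcal L_{\rm sup}(f_{k_0})\ <\ \inf_{k>k_0}\mathcal L_{\rm sup}(f_k).$$

For example, when $\beta=\frac12\log2$ and $k_0=2$, one can take $\rho=(\frac58,\frac38-\delta,\delta)$ for any small enough $\delta>0$.

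*Proof Sketch.* Give classes $3,\dots,C$ probability $\delta$ each, and choose $r$ so that the collapse ends just after $k_0$. Some rare class then moves a constant distance away from $-u_1$. The classifier does not follow it, since the two frequent classes keep its weight vector near $-u_1$. The move costs $\Omega(\delta)$, and adjusting the classifier recovers only $O(\delta^2)$. Appendix C has the details.

With several frequent classes, extra negatives can instead cause a collapse. This harms every downstream classifier, linear or not.

**Theorem 3.6.** *Consider the logistic loss with $C\ge5$ and $\beta\ge5$. Let three classes have probability $(1-\delta)/3$, and let the others have probability $\delta/(C-3)$. There are $\delta_0>0$ and $k_0$ such that, for $0<\delta<\delta_0$, the representation $f_1$ admits an error-free linear classifier, whereas every $f_k$ with $k\ge k_0$ maps all the rare classes to one vector.*

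### 3.3 The hinge loss

Hinge minimizers need not be unique. The next theorem holds for every choice of them.

**Theorem 3.7.** *For the hinge loss, Conjecture 1.1 holds at $(C,\beta)$ if and only if $\beta\ge1-1/C$. More precisely:*

1. *If $\beta\ge1-1/C$, then $\mathcal L_{\rm sup}(f_k)=0$ for all $\rho$ and all $k\ge2$.*
2. *If $\beta<1-1/C$, there is $\Delta=\Delta(C,\beta)>0$ with the following property. Fix $k_0\ge2$, and let $\rho$ be close enough to $\rho^*$ and have a unique least likely class. Then $f_2,\dots,f_{k_0}$ admit error-free linear classifiers, and for all large $k$,*
$$\mathcal L_{\rm sup}(f_k)\ge\Delta+\max_{2\le j\le k_0}\mathcal L_{\rm sup}(f_j).$$
3. *If $\beta\le1/2$, $\rho_1<\rho_2\le\dots\le\rho_C$ and $k>2\log(2/\rho_1)/(\rho_2-\rho_1)$, then $f_k$ has Gram matrix $Z^\circ$. Hence no classifier on $f_k$ has accuracy above $\rho_1+\rho_C$.*

*Proof Sketch.* If a negative lies in the class of $x$, the loss is $1$ whatever the class vectors are. The geometry therefore affects the loss of class $i$ only with probability $(1-\rho_i)^k$. For large $k$ the least likely class dominates, and it pushes all the others toward its antipode. See Appendix D.

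## 4 Comparison with Prior Work

**The uniform case.** Theorem 3.1 shows that the conclusion of Awasthi et al. is stable under imbalance for the logistic loss. Theorem 3.7 shows that it is unstable for the hinge loss when $\beta<1-1/C$, although their theorem covers both losses. They also reported six non-monotone curves among 28 simulations and suspected numerical error. Theorem 3.5 proves that non-monotonicity does occur, but we make no claim about those particular curves.

**Minority collapse.** The condition of Nguyen et al. (2026) covers a general family of losses. It is a sufficient condition, and it assumes equally likely minority classes. For the logistic loss considered here, Theorem 3.4 is necessary and sufficient and allows arbitrary minority probabilities. Together, Theorems 3.4 and 3.6 show that increasing $k$ can either remove or create a collapse. Training on hardest negatives is known to fail in practice (Xuan et al., 2020). Theorem 3.7 exhibits a failure at the global optimum.

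**Limitations.** The radius in Theorem 3.1 is not explicit. The increase proved in Theorem 3.5 is small, of the order of the rare-class probability. We do not classify all distributions for which the logistic downstream loss is monotone.

## A Tools for the Logistic Loss

### A.1 Optimality conditions

We use the Gram matrix formulation of Awasthi et al. Put $q_{ij}=e^{\beta(Z_{ij}-1)}$. The NCE loss minus $\log k$ is
$$F_k(Z,\rho)=\sum_i\rho_i\,\mathbb E\log\frac{1+\sum_{s=1}^kq_{ic_s}}k .$$
In the variables $(Z_{ij})_{i<j}$, its gradient is
$$\frac{\partial F_k}{\partial Z_{ij}}=\rho_i\rho_jK_{ij},\qquad K_{ij}=\beta kq_{ij}(h_{ij}+h_{ji}),\qquad h_{ij}=\mathbb E\frac1{1+q_{ij}+\sum_{s=1}^{k-1}q_{ic_s}}.\tag{2}$$
By Fact 2.1, a correlation matrix $Z$ equals $Z^{(k)}$ if and only if
$$Z\ \text{ minimizes }\ Z'\mapsto\sum_{i<j}\rho_i\rho_jK_{ij}(Z)\,Z'_{ij}\ \text{ over correlation matrices.}\tag{3}$$

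We record three properties of $K_{ij}$ on correlation matrices.

- **(K1)** $\beta e^{-2\beta}\le K_{ij}\le2\beta e^{2\beta}$, because $\frac12\le kh_{ij}\le e^{2\beta}$.
- **(K2)** Changing each entry of $Z$ by at most $\epsilon$ changes $\log K_{ij}$ by at most $2\beta\epsilon$.
- **(K3)** Let $S_i=\sum_j\rho_jq_{ij}$. By Chebyshev's inequality, $K_{ij}\to\beta q_{ij}(S_i^{-1}+S_j^{-1})$ as $k\to\infty$, uniformly in $(Z,\rho)$.

For class vectors $U=(u_i)$ and weights $W=(w_j)$, the downstream objective is
$$L(U,W)=-\sum_i\rho_i\log P_{ii},\qquad P_{ij}=\frac{e^{\beta u_i^\top w_j}}{\sum_le^{\beta u_i^\top w_l}}.$$
It is convex in $W$, and
$$\nabla_{w_j}L=\beta\sum_{i\ne j}(\rho_iP_{ij}u_i-\rho_jP_{ji}u_j),\qquad\nabla_{u_i}L=-\beta\sum_{j\ne i}\rho_iP_{ij}(w_i-w_j).\tag{4}$$

### A.2 A monotonicity lemma

Fix any $p,q\in(0,1)$ and $\gamma,\lambda\ge0$. In the notation of (1), let
$$b_k(\lambda)=1-\eta_k+\lambda\Big(\theta_k-\frac1{1+q}\Big).$$
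Note that $b_1(\lambda)=0$.

**Lemma A.1.** *If $b_2(\lambda)>0$, there is $c>0$ such that $b_{k+1}(\lambda)-b_k(\lambda)\ge c/k^2$ for all $k\ge1$. The hypothesis always holds for $\lambda=0$. Moreover, $0<\eta_k\le1$.*

*Proof.* Put
$$\varphi(t)=pe^{-t}+(1-p)e^{-qt},\quad z=e^{(1-q)t},\quad\omega=\frac{q(1-p)}p,\quad\pi=\frac{\omega z}{1+\omega z},\quad\alpha=\frac q{1+q}.$$
The identity $1/y=\int_0^\infty e^{-ty}dt$ gives
$$h_k(x,p)=\int_0^\infty e^{-(1+x)t}\varphi(t)^{k-1}dt.\tag{5}$$
Let $k\ge2$, $h=h_k(q,p)$ and $d\nu=(k-1)\varphi^{k-2}|\varphi'|\,dt$. Using also $y^{-2}=\int_0^\infty te^{-ty}dt$, integration by parts gives
$$h=\int\frac{1-e^{-(1+q)t}}{1+q}\,d\nu,\qquad\mathbb E D^{-2}=\frac h{1+q}-\int\frac{te^{-(1+q)t}}{1+q}\,d\nu.$$
Since $|\varphi'|=pe^{-t}(1+\omega z)$, direct substitution gives
$$-p\,\partial_ph=\int e^{-(1+q)t}\frac{z-1}{1+\omega z}\,d\nu,\qquad q\,\mathbb E[MD^{-2}]=\int te^{-(1+q)t}\pi\,d\nu .$$
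Let $\mu_k$ be the probability measure proportional to $(1-e^{-(1+q)t})\,d\nu$. The four identities yield $b_k(\lambda)=\int B\,d\mu_k$, where
$$B=B_0+\lambda\,\frac{(1+q)t}{e^{(1+q)t}-1}\,(\alpha-\gamma\pi),\qquad B_0=\frac{(1+q)(z-1)}{(e^{(1+q)t}-1)(1+\omega z)}.$$
The function $B_0$ is positive and strictly decreasing, with $B_0(0)<1$ and $B_0'(0)<0$. Hence $0<b_k(0)<1$ for $k\ge2$. As $\eta_1=1$, this proves the last two assertions.

If $\alpha\ge\gamma$, the second term of $B$ is a product of non-negative, non-increasing functions. If $\alpha<\gamma$, write
$$B=B_0\Big[1+\lambda\alpha\frac t{z-1}-\lambda(\gamma-\alpha)\omega\frac{tz}{z-1}\Big].$$
The bracket is non-increasing, since $t/(z-1)$ decreases and $tz/(z-1)$ increases. In both cases $\{B>0\}$ is an initial interval on which $B$ strictly decreases. This interval is non-empty because $b_2>0$, and it follows that $B'(0)<0$.

We now use the classical single-crossing argument (see Karlin, 1968). Suppose $b_k>0$. Then $B-b_k$ changes sign exactly once, from positive to negative, at some $t_0$. Since $d\mu_{k+1}\propto\varphi\,d\mu_k$ and $\varphi$ is strictly decreasing,
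$$b_{k+1}-b_k=\frac{{\rm Cov}_{\mu_k}(B,\varphi)}{\int\varphi\,d\mu_k}=\frac{\int(B-b_k)(\varphi-\varphi(t_0))\,d\mu_k}{\int\varphi\,d\mu_k}>0 .$$
By induction, $0=b_1<b_2<b_3<\cdots$.

For the rate, note that under $\mu_k$ the variable $T=kt$ has density proportional to
$$\varphi(T/k)^{k-2}\,|\varphi'(T/k)|\,k\big(1-e^{-(1+q)T/k}\big).$$
For $k\ge4$ this is at most $2Te^{-qT/2}$. It converges to a multiple of $Te^{-|\varphi'(0)|T}$, which describes a Gamma law of variance $2/\varphi'(0)^2$. Both $B$ and $\varphi$ are Lipschitz on $[0,\infty)$. Dominated convergence therefore gives $k^2(b_{k+1}-b_k)\to2B'(0)/\varphi'(0)>0$. ∎

### A.3 Estimates uniform in $k$

**Lemma A.2.** *On a fixed neighborhood of $(Z^*,\rho^*)$, the function $F_{k+1}-F_k$ and each of its derivatives are $O(k^{-2})$.*

*Proof.* Fix a row $i$. Put $\phi(y)=\sum_j\rho_je^{-yq_{ij}}$ and $E_k(t)=e^{-t/k}\phi(t/k)^k$. By the identity $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$, row $i$ contributes to $F_{k+1}-F_k$ the amount
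$$\rho_i\int_0^\infty\big(E_k(t)-E_{k+1}(t)\big)\frac{dt}t.\tag{6}$$

Let $(Z,\rho)$ range over a small complex neighborhood, with $\sum_j\rho_j=1$. Since $\phi(0)=1$, the function $\Lambda(y)=-y^{-1}\log\phi(y)$ is analytic near $0$, with $\Lambda(0)=S_i$. So there are $c,y_0>0$ such that ${\rm Re}\,\Lambda\ge c$ and $\Lambda'=O(1)$ on $[0,y_0]$. Also,
$$|\phi(y)|\le\Big(\sum_j|\rho_j|\Big)e^{-y\min_j{\rm Re}\,q_{ij}}.$$
Shrinking the neighborhood brings $\sum_j|\rho_j|$ as close to $1$ as we wish. After decreasing $c$, we thus have $|\phi(y)|\le e^{-cy}$ for all $y\ge0$.

For $t\le y_0k$, the values $E_k(t)$ and $E_{k+1}(t)$ are those of $\exp(-t(s+\Lambda(ts)))$ at $s=1/k$ and $s=1/(k+1)$. They therefore differ by $O(k^{-2}t(1+t)e^{-ct})$. For $t>y_0k$, both have modulus at most $e^{-ct}$. Hence (6) is holomorphic and $O(k^{-2})$ on a fixed complex neighborhood. Cauchy's estimates give the bounds on derivatives. ∎

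## B Proofs for Nearly Uniform Classes

### B.1 Proof of Claim 3.2

By Lemma A.2 and the law of large numbers, $F_k$ converges to $F_\infty=\sum_i\rho_i\log S_i$ with all derivatives near $(Z^*,\rho^*)$. Consider the family consisting of $F_\infty$ and all interpolants $(1-s)F_k+sF_{k+1}$ with $s\in[0,1]$. It is compact with respect to any fixed number of derivatives.

Each member $F$ has a positive definite Hessian $H$ in $Z$. This is because $y\mapsto\log(c_0+\sum_lc_le^{y_l})$ has a positive definite Hessian when the coefficients are positive, and every entry $Z_{ij}$ occurs in some term.

For $F$ in the family, consider the following system in the unknowns $Z$ and $v\in\mathbb R^C$:
$$\partial F/\partial Z_{ij}=v_iv_j\quad(i<j),\qquad Zv=0.\tag{7}$$
At $\rho^*$, symmetry gives the solution $(Z^*,v_0\mathbf 1)$. By (K1), $v_0$ is bounded above and away from zero.

The Jacobian there is invertible. Indeed, a vector $(Y,y)$ in its kernel, with $Y$ symmetric and zero on the diagonal, satisfies $(HY)_{ij}=v_0(y_i+y_j)$ and $v_0Y\mathbf 1+Z^*y=0$. Then
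$$\langle Y,HY\rangle=v_0\,y^\top Y\mathbf 1=-y^\top Z^*y\le0.$$
So $Y=0$, and then $y=0$ because $C\ge3$.

By compactness, the implicit function theorem solves (7) on a neighborhood of $\rho^*$ common to the whole family, with uniformly bounded derivatives. The solution $Z$ has one zero eigenvalue and $m$ eigenvalues near $C/m$, so it is a correlation matrix of rank $m$. Every correlation matrix $Z'$ satisfies
$$\sum_{i<j}v_iv_j(Z'_{ij}-Z_{ij})=\tfrac12v^\top Z'v\ge0.$$
Thus, by (3), the solution for $F=F_k$ is $Z^{(k)}$.

Along an interpolation, $\partial_s(Z,v)=-J^{-1}(\nabla_Z(F_{k+1}-F_k),0)$, where $J$ is the Jacobian at the solution. Differentiate this in $\rho$, apply Lemma A.2 and integrate in $s$. This shows that
$$Z^{(k+1)}-Z^{(k)}\text{ and its first two derivatives in }\rho\text{ are }O(k^{-2}).\tag{8}$$

It remains to compute the first derivative at $\rho^*$ in direction $a$. Write a dot for first-order changes, and try $\dot Z_{ij}=-\tau(a_i+a_j)$ and $\dot v=v_0\kappa\tau a$. Since $\dot Z\mathbf 1=-\tau(m-1)a$ and $Z^*a=(C/m)a$, the linearization of $Zv=0$ holds.

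At $Z^*$ we have $h_{ij}=h_k(q,\rho_i)$. The mean of $a_i+a_l$ over $l\ne i$ is $2\gamma a_i$. Therefore
$$\frac{\dot h_{ij}}{h_{ij}}=(\eta_k-1)a_i+\beta\tau q\,\frac{\mathbb E[D^{-2}(a_i+a_j+2\gamma Ma_i)]}{\mathbb E[D^{-1}]}.$$
By (2), the logarithm of $\rho_i\rho_jK_{ij}$ changes by $\big(\frac{1+\eta_k}2-\beta\tau\theta_k\big)(a_i+a_j)$. The logarithm of $v_iv_j$ changes by $\kappa\tau(a_i+a_j)$. These agree when $\tau=\tau_k$. The linearized system has a unique solution, so Taylor's theorem and (8) prove the claim. ∎

### B.2 Proof of Claim 3.3

We have $0<\eta_k\le1$ by Lemma A.1, and $0<\theta_k\le1$ because $q(1+\gamma M)<D$. This gives the stated range of $\tau_k$. The bound $|\tau_k-\tau_{k+1}|=O(k^{-2})$ follows from (8).

For the lower bound, the definition of $\tau_k$ gives
$$2(\kappa+\beta\theta_{k+1})(\tau_k-\tau_{k+1})=b_{k+1}(\lambda)-b_k(\lambda),\qquad\lambda=2\beta\tau_k\in[0,2\beta/\kappa].$$
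The right side is affine in $\lambda$. By Lemma A.1, it suffices to check that $b_2(2\beta/\kappa)>0$.

For $k=2$, we have $(D,M)=(2+q,0)$ with probability $p$, and $(D,M)=(1+2q,1)$ with probability $mp$. Hence
$$\frac{h_2(q,p)}p\,b_2(\lambda)=\frac{1-q}{(2+q)(1+2q)}+\frac{\lambda q}{1+q}\left[\frac1{(2+q)^2}+\frac{q-(m-1)(1-q)/2}{(1+2q)^2}\right].$$
At $\lambda=2\beta/\kappa$ we have $\lambda(m-1)/2=\log(1/q)$. The right side is then at least
$$\frac{1-q}{1+2q}\left[\frac1{2+q}-\frac{q\log(1/q)}{(1+q)(1+2q)}\right].$$
This is positive, since $q\log(1/q)\le1/e$ and $2+q<e(1+q)$. ∎

### B.3 Proof of Theorem 3.1

**Smoothness.** Near $Z^*$, the correlation matrices of rank $m$ form a smooth hypersurface, whose tangent space at $Z^*$ is $\{\sum_{i<j}\dot Z_{ij}=0\}$. As coordinates $\xi$, use all but one of the entries of $Z-Z^*$ above the diagonal. Cholesky factorization gives class vectors in $\mathbb R^m$ that depend smoothly on $\xi$. By projection, the weights may also be taken in $\mathbb R^m$. Let $V(\xi,a)$ be the resulting downstream loss.

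Let $e_1,\dots,e_C$ be the simplex vectors, and put $p_0=q/(1+mq)$. At $a=0$ and $u_i=w_i=e_i$, equation (4) gives
$$\nabla_{w_i}L=\nabla_{u_i}L=-\beta p_0e_i.$$
Thus $w_i=e_i$ satisfies the Karush–Kuhn–Tucker conditions with positive multipliers, and the Hessian of the Lagrangian in $W$ is positive definite. By the implicit function theorem this point continues smoothly, with unit weights and positive multipliers. It remains optimal by convexity. So $V$ is smooth. The envelope theorem gives $\nabla_\xi V(0,0)=0$, because $\nabla_{u_i}L$ is normal to the sphere.

**Linearization.** Write $a_i=e_i^\top b$ with $b\in\mathbb R^m$, and put $t_i=b-a_ie_i$. From $\sum_ie_ie_i^\top=(C/m)I$ we get
$$t_i^\top e_j=a_j+\frac{a_i}m\ \ (j\ne i),\quad\sum_ia_ie_i=\frac Cmb,\quad\sum_it_i=\frac{C(m-1)}mb,\quad\sum_i\|t_i\|^2=(m-1)\|a\|^2.$$
Take $\dot u_i=xt_i$ and $\dot w_i=yt_i$ for scalars $x,y$. Then $\dot Z_{ij}=(Cx/m)(a_i+a_j)$, so $Z^{(k)}$ corresponds to $x_k=-m\tau_k/C$. For $i\ne j$, to first order,
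$$\rho_iP_{ij}=\frac{p_0}C(1+A_1a_j+A_2a_i),$$
where
$$A_1=\beta\Big(x+\frac ym\Big),\qquad A_2=1+\beta\Big(y+\frac xm\Big)-\beta p_0\Big(m-\frac1m\Big)y.$$
Substitute this in (4). To first order, the component of $\nabla_{w_i}L$ orthogonal to $w_i$ and the component of $\nabla_{u_i}L$ orthogonal to $u_i$ are, respectively,
$$\frac{\beta p_0}m(A_2-x+my)\,t_i\qquad\text{and}\qquad\frac{\beta p_0}m(A_1-y+mx)\,t_i.$$

Put $\zeta=1-\beta/m$ and $Q=m+\beta-\beta p_0(m-1/m)$. The first component vanishes for $y=(\zeta x-1)/Q$. By uniqueness in the implicit function theorem, this is the response of the optimal classifier. The second component then equals $\frac{\beta p_0}mg(x)t_i$, where
$$g(x)=\frac{Nx+\zeta}Q,\qquad N=(m+\beta)Q-\zeta^2.$$
Let $\xi_a$ be the coordinate vector of the matrix $(C/m)(a_i+a_j)$. For bounded $x$, the envelope theorem gives
$$\nabla_\xi V(x\xi_a,a)^\top\xi_a=\frac{\beta p_0(m-1)}m\,g(x)\|a\|^2+O(\|a\|^3).\tag{9}$$

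**The sign of $g$.** By Claim 3.3, the $x_k$ are bounded and increasing, and
$$x_k\le-\bar x,\qquad\bar x=\frac m{2m(m-1)+2(m+1)\beta}.$$
Since $p_0<1/m$, we have $Q\ge m+\beta/m^2$. So $(m+\beta)Q>\max\{1,\beta^2/m^2\}\ge\zeta^2$. Hence $N>0$ and $g$ is increasing.

We claim that $g(-\bar x)<0$. This is immediate if $\zeta\le0$. If $\zeta>0$, then $N\ge m(m+\beta)-1$, and $m\ge2$ gives
$$mN\ge m(m^2-1)+m^2\beta>2m(m-1)+4\beta\ge\zeta\,[2m(m-1)+2(m+1)\beta].$$
That is, $N\bar x>\zeta$, as claimed.

**Conclusion.** Let $\xi_k$ be the coordinates of $Z^{(k)}$. By Claim 3.2,
$$\xi_k=x_k\xi_a+O(\|a\|^2),\qquad\xi_{k+1}-\xi_k=(x_{k+1}-x_k)\xi_a+O(\|a\|^2/k^2).$$
On the segment from $\xi_k$ to $\xi_{k+1}$ we have $\nabla_\xi V=O(\|a\|)$. Integrating along this segment and using (9), we obtain
$$\mathcal L_{\rm sup}(f_k)-\mathcal L_{\rm sup}(f_{k+1})=\frac{\beta p_0(m-1)}m\|a\|^2\int_{x_k}^{x_{k+1}}(-g(x))\,dx+O(\|a\|^3/k^2).$$
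The integrand lies between two positive constants, and $x_{k+1}-x_k=\Theta(k^{-2})$. All constants depend only on $C$ and $\beta$. Since $a=C(\rho-\rho^*)$, the theorem follows for small $\varepsilon$. ∎

## C Proofs for Classes of Small Probability

Throughout this appendix, $q=e^{-2\beta}$.

### C.1 Proof of Theorem 3.4

At $Z^\circ$, for distinct $i,j\ge2$, equation (2) gives
$$K_{1j}=K':=\beta kq\,[h_k(q,p_1)+h_k(q,p_2)],\qquad K_{ij}=K'':=2\beta k\,h_k(1,p_2).$$
Thus $R_k=p_2K''/(p_1K')$. For arbitrary unit vectors $u_i$, put $s=\sum_{j\ge2}\rho_ju_j$. The linear function in (3) exceeds its value at $Z^\circ$ by
$$p_1K'(u_1^\top s+p_2)+\tfrac12K''(\|s\|^2-p_2^2).$$
The minimum of this over $u_1$ is
$$(p_2-\|s\|)\big(p_1K'-\tfrac12K''(p_2+\|s\|)\big).$$
We always have $\|s\|\le p_2$, and all values slightly below $p_2$ occur because $C\ge3$. So (3) holds at $Z^\circ$ if and only if $p_2K''\le p_1K'$.

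For monotonicity, write
$$R_k=\frac{2r}q\cdot\frac{h_k(1,p_2)/h_k(q,p_2)}{1+h_k(q,p_1)/h_k(q,p_2)}.$$
By (5), the numerator of the last fraction is the mean of $e^{-(1-q)t}$ under the density proportional to $e^{-(1+q)t}\varphi^{k-1}$. Increasing $k$ reweights this density by $\varphi$. Two decreasing functions have non-negative covariance, so the numerator does not decrease. In the denominator,
$$\frac{h_k(q,p_1)}{h_k(q,p_2)}=\exp\Big(-\int_{p_2}^{p_1}b_k(0)\,\frac{dp}p\Big).$$
For $r<1$ we have $p_2<p_1$, so this strictly decreases in $k$ by Lemma A.1. ∎

### C.2 Proof of Theorem 3.5

**Choosing $\rho$.** Let $r_*=q(2+q)/(1+2q)$, which is less than $1$. Direct evaluation gives
$$R_1(r)=\frac{r(1+q)}{2q},\qquad R_2(r)=\frac{2r(1+2q)\,(3+r(2+q))}{9q(1+q)(1+r)}.$$
Consequently,
$$R_1(r_*)=1-\frac{q(1-q)}{2(1+2q)}<1,\qquad R_2(r_*)=1+\frac{(1-q)^2(3+q)}{9(1+q)(1+r_*)}>1.$$
We can therefore fix $r\in(0,r_*)$ with $R_{k_0}(r)\le1<R_{k_0+1}(r)$. For $k_0=1$, take $r$ just below $r_*$. For $k_0\ge2$, take a solution of $R_{k_0}(r)=1$, which exists because $R_{k_0}(0^+)=0$ and $R_{k_0}(r_*)>1$. In the example after the theorem, $q=1/2$, $r=3/5$ and $r_*=5/8$.

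Set
$$\rho=(p_1,\ p_2-(C-2)\delta,\ \delta,\dots,\delta).$$
By Theorem 3.4, $Z^{(k)}=Z^\circ$ for $k\le k_0$. Now let $k>k_0$, and let $U=(u_i)$ be the class vectors of $f_k$, with Gram matrix $Z$. All estimates below are uniform in $k$ as $\delta\to0$.

**The frequent classes remain almost antipodal.** By (3), $u_1$ is the unit vector opposite to $\sum_{j\ge2}\rho_jK_{1j}u_j$. By (K1), it follows that $\|u_1+u_2\|=O(\delta)$.

**Some rare class moves.** We claim that there is $\epsilon>0$ such that $\max_{j\ge3}Z_{1j}\ge-1+\epsilon$ for all small $\delta$ and all $k>k_0$.

Otherwise $Z\to Z^\circ$ along some sequence of pairs $(\delta,k)$ with $\delta\to0$. Replacing $u_3$ by $-u_3$ in (3) shows that $\sum_{j\ne3}\rho_jK_{3j}Z_{3j}\le0$. By (K1) and (K2), this gives $p_2K''-p_1K'\le o(1)$, and so $R_k(r)\le1+o(1)$. This contradicts $R_k(r)\ge R_{k_0+1}(r)>1$.

**The classifier cannot compensate.** Let $W^\circ=(u_1,-u_1,\dots,-u_1)$ and $g_j=\nabla_{w_j}L(U,W^\circ)$. Put
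$$\lambda=\beta\Big(\frac{p_1q}{1+mq}-\frac{p_2}{m+q}\Big).$$
This is positive, because $r<r_*\le q(m+q)/(1+mq)$. By (4) and $u_2=-u_1+O(\delta)$, up to errors $O(\delta)$ we have
$$g_j=\lambda u_1\ \ (j\ge3),\qquad g_2=(\lambda+\beta p_2)u_1,\qquad g_1=-(m\lambda+\beta p_2)u_1.$$
So each $g_j$ is within $O(\delta)$ of a fixed negative multiple of $w_j^\circ$. This implies $\|g_j\|+g_j^\top w_j^\circ=O(\delta^2)$. By convexity in $W$,
$$\mathcal L_{\rm sup}(f_k)\ge L(U,W^\circ)-\sum_j\big(\|g_j\|+g_j^\top w_j^\circ\big)=L(U,W^\circ)-O(\delta^2).$$
Finally,
$$L(U,W^\circ)=\rho_1\log(1+mq)+\sum_{j\ge2}\rho_j\log\big(m+e^{2\beta Z_{1j}}\big).$$
The same expression with every $Z_{1j}=-1$ is an upper bound on $\mathcal L_{\rm sup}(f_{k_0})$. Hence
$$\mathcal L_{\rm sup}(f_k)-\mathcal L_{\rm sup}(f_{k_0})\ge\delta\log\frac{m+qe^{2\beta\epsilon}}{m+q}-O(\delta^2).$$
For small $\delta$, this is a positive lower bound independent of $k>k_0$. ∎

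### C.3 Proof of Theorem 3.6

By uniqueness, $Z=Z^{(k)}$ is invariant under permutations of the three frequent classes and under permutations of the rare classes. Put $s=u_1+u_2+u_3$, $t=\sum_{j\ge4}u_j$ and $G_{ij}=\rho_i\rho_jK_{ij}$. By (3), with the $G_{ij}$ held fixed, the pair $(s,t)$ minimizes
$$\tfrac12G_{12}\|s\|^2+G_{14}\,s^\top t+\tfrac12G_{45}\|t\|^2\qquad\text{over }\|s\|\le3,\ \|t\|\le C-3 .$$
Here we use that sums of $n\ge2$ unit vectors fill the ball of radius $n$.

For small $\delta$, (K1) gives $s=-(G_{14}/G_{12})t=O(\delta)$. So $Z_{12}\to-\frac12$ and $Z_{14}\to0$ as $\delta\to0$, uniformly in $k$. Eliminating $s$ leaves the objective
$$\tfrac12G_{45}(1-\Gamma)\|t\|^2,\qquad\Gamma=\frac{K_{14}^2}{K_{12}K_{45}}.$$
Thus the rare classes coincide if $\Gamma>1$, and $t=0$ if $\Gamma<1$.

For $k=1$ we have $K_{ij}=2\beta q_{ij}/(1+q_{ij})$. If $Z_{45}=1$ held along a sequence $\delta\to0$, then
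$$\Gamma\to\frac{2(1+e^{3\beta/2})}{(1+e^\beta)^2}<4e^{-\beta/2}<1.$$
This would force $t=0$, a contradiction. So for small $\delta$, all class vectors of $f_1$ are distinct.

Now let $\delta\to0$ and $k\to\infty$ in any manner. Then $S_1\ge\frac13-o(1)$ and $S_4\to e^{-\beta}$, while $q_{45}\le1$. By (K3),
$$\Gamma=(1+o(1))\frac{q_{14}^2}{q_{12}q_{45}}\cdot\frac{(S_1+S_4)^2}{4S_1S_4}\ge(1-o(1))\,e^{-\beta/2}\frac{S_1}{4S_4}\ge(1-o(1))\frac{e^{\beta/2}}{12}.$$
Since $e^{5/2}>12$, we have $\Gamma>1$ for all small $\delta$ and large $k$. ∎

## D Proof for the Hinge Loss

**Lemma D.1.** *Minimizers exist for every $k$. For $k\ge2$, every minimizer is almost surely constant on each class.*

*Proof.* We use the random-representative argument of Awasthi et al. and add a strictness step. Given $f$, draw $x_i^*\sim\mathcal D_i$ independently, and let $\tilde f$ equal $f(x_i^*)$ on class $i$. We compare expected losses conditionally on the labels $c,c_1,\dots,c_k$.

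Suppose that no $c_s$ equals $c$. In the loss of $f$, replace $f(x)^\top f(x^+)$ by $1$, and keep only one negative from each class that appears. This cannot increase the loss, and the result has the same mean as the loss of $\tilde f$.

Suppose that some $c_s=c$. Then $\tilde f$ has loss $1$. The loss of $f$ is at least $1-\beta f(x)^\top(f(x^+)-f(x_s^-))$, which has mean $1$.

So class-constant representations suffice, and a minimizer exists by compactness.

If $c_1=c_2=c$, using both negatives improves the last lower bound to
$$1+\tfrac\beta2\,\mathbb E\,|f(x)^\top(f(x_1^-)-f(x_2^-))|.$$
For a minimizer the extra term must vanish. Let $\Sigma$ be the covariance of $f$ on class $c$. Then
$$0=\tfrac12\mathbb E\big(f(x)^\top(f(x_1^-)-f(x_2^-))\big)^2=\mathbb E\,f(x)^\top\Sigma f(x)\ge{\rm tr}\,\Sigma^2,$$
so $\Sigma=0$. ∎

*Proof of Theorem 3.7.* Put $\chi(z)=\min\{1,\beta(1-z)\}$. For a class-constant representation, the NCE loss is
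$$1-\sum_i\rho_i\,\mathbb E\min_s\chi(Z_{ic_s}).$$
Call the $i$-th summand the *reward* of class $i$. Since $\chi(1)=0$, only samples with all $c_s\ne i$ contribute to it.

**Part 1.** Here $\chi(-1/m)=1$, so the simplex attains the largest possible reward on every sample. By Lemma D.1, every minimizer with $k\ge2$ is class-constant, and it must then have $\chi(Z_{ij})=1$ for all $i\ne j$. The classifier $w_i=u_i$ has loss $0$. Since $\mathcal L_{\rm sup}(f_1)\ge0$, the sequence is non-increasing.

**A comparison for Parts 2 and 3.** Order the classes so that $\rho_1<\rho_2\le\dots\le\rho_C$. Let $Z$ be the Gram matrix of a minimizer with $k\ge2$, and put
$$\epsilon_k=\max_{j\ge2}\,[\chi(-1)-\chi(Z_{1j})]\ge0.$$
Consider the event that $c_1$ is a fixed maximizing $j$ and no other negative has label $1$. This event shows that the reward of class $1$ is smaller under $Z$ than under $Z^\circ$ by at least $\rho_1^2(1-\rho_1)^k\epsilon_k$. The other rewards total at most $(1-\rho_2)^k$. By optimality,
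$$\epsilon_k\le\rho_1^{-2}\Big(\frac{1-\rho_2}{1-\rho_1}\Big)^k\le\rho_1^{-2}e^{-k(\rho_2-\rho_1)}.\tag{10}$$

**Part 2.** Put $g=\beta C/m<1$. First take $\rho=\rho^*$ and $k\ge2$. Conditionally on all $c_s\ne c$,
$$\mathbb E\min_s\chi(Z_{cc_s})\le\mathbb E\,\chi(Z_{cc_1})\le\beta(1-\mathbb EZ_{cc_1})\le g,$$
where the last step uses $\mathbf 1^\top Z\mathbf 1\ge0$. The simplex attains equality throughout. Conversely, equality in the first step forces $\chi(Z_{ij})$ to be constant over $j\ne i$ in each row. By symmetry of $Z$, it is then constant over all pairs. If the constant is $g<1$, then $Z=Z^*$. So $Z^*$ is the unique minimizer.

By compactness, all minimizers with $2\le k\le k_0$ tend to $Z^*$ as $\rho\to\rho^*$. Their class vectors are then distinct, and $w_i=u_i$ gives downstream loss at most $1-g+o(1)$.

Now fix $\rho$ and let $k\to\infty$. By (10), $\limsup_kZ_{1j}\le-z_0$ for $j\ge2$, where $z_0=\min\{1,1/\beta-1\}>1/m$. Put $\bar u=\frac1C\sum_iu_i$. Since $\|\bar u\|\ge-u_1^\top\bar u$,
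$$\liminf_k\|\bar u\|\ge\sigma:=\frac{mz_0-1}C>0.$$
Bound each hinge loss below by the average over competing classes. Under uniform class weights, every feasible $W$ then has loss at least
$$1-\frac\beta m\sum_jw_j^\top(u_j-\bar u)\ge1-g\sqrt{1-\|\bar u\|^2},$$
by the Cauchy–Schwarz inequality. Losses are non-negative and $\rho_i\ge\rho_1$, so
$$\liminf_k\mathcal L_{\rm sup}(f_k)\ge C\rho_1\big(1-g\sqrt{1-\sigma^2}\big).$$
As $\rho\to\rho^*$ we have $C\rho_1\to1$. Part 2 follows with $\Delta=\frac g2\big(1-\sqrt{1-\sigma^2}\big)$.

**Part 3.** For $\beta\le1/2$ we have $\chi(z)=\beta(1-z)$ on $[-1,1]$. Hence $\epsilon_k=\frac\beta2\max_{j\ge2}\|u_1+u_j\|^2$. The triangle inequality gives
$$\chi(Z_{ij})=\tfrac\beta2\|u_i-u_j\|^2\le4\epsilon_k\qquad(i,j\ge2).$$
A class $i\ge2$ gains nothing relative to $Z^\circ$ on samples whose negatives all have label $1$. It gains at most $4\epsilon_k$ on any other sample with all $c_s\ne i$. The total gain of classes $2,\dots,C$ is therefore at most $4\epsilon_k(1-\rho_2)^k$, and (10) improves to
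$$\epsilon_k\le4\rho_1^{-2}e^{-k(\rho_2-\rho_1)}\,\epsilon_k.$$
For $k>2\log(2/\rho_1)/(\rho_2-\rho_1)$, this forces $\epsilon_k=0$, so $Z=Z^\circ$. Classes $2,\dots,C$ then share one vector, and every classifier has accuracy at most $\rho_1+\rho_C$. ∎
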